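# Deep Networks of Width Proportional to the Sample Size Train Like Linear Networks with Trainable Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-width corrections to the neural tangent kernel (NTK) are usually computed order by order in the inverse width, for a fixed data set. They stop being small once the number of samples is comparable to the width. We solve gradient descent in this regime. We consider nonlinear MLPs of any fixed depth with centered activations, all of whose layers are trained on Gaussian inputs, and we let width, input dimension and sample size grow proportionally. After any number of steps, the training error, the test error and the diagonal of the NTK converge to explicit limits. These are the limits of a deep *linear* network in which noise is added to every layer and *the noise is itself trained*. We deduce that the NTK changes by order one and that, with a small initial readout, gradient descent reaches a global minimum at every ratio of samples to width. We also show that finite width destroys benign overfitting. With one hidden layer and many samples, the test error of the interpolating network is exactly twice that of the best linear predictor.

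## 1 Introduction

The NTK is the Gram matrix of the parameter gradients of a network, and it governs the motion of the outputs under gradient descent. At infinite width it is deterministic and constant, so training reduces to kernel regression (Jacot et al., 2018). Kernel evolution and feature learning reappear in corrections in the inverse width $1/n$ (Dyer & Gur-Ari, 2020; Roberts et al., 2022). Guillen, Misof & Gerken (2025) gave Feynman rules for the tensors that enter these corrections.

The purpose of such expansions is to predict what a finite network learns. Here they meet an obstacle. In the training dynamics, each tensor is summed against the residuals of all $P$ samples, so the expansion parameter behaves like $P/n$. In practice $P$ is usually larger than $n$, and no truncation is then justified.

In this article we treat $P/n$ exactly. For *untrained* hidden layers, it is known that a nonlinearity acts in this regime like a linear map plus independent noise. We show how training changes this principle. The hidden layers use their activation patterns to give each training sample a private degree of freedom. The noise thereby becomes a parameter, with a learning rate determined by the frozen NTK of its layer.

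Our contributions are the following.

- We prove that the nonlinear network and the linear network with trainable noise have the same limiting learning curves. This holds for every depth, learning rate and number of steps, and the limits are finite sums of planar diagrams (Theorem 1).
- We extend the result to the end of training. If gradient flow ever does better than the zero predictor, then gradient descent with a small learning rate converges to a global minimum, and we identify its test error (Theorem 2).
- We show that this minimum does not overfit benignly at any depth, and we compute its limiting error for one hidden layer (Theorem 3).

## 2 Related Work

Expansions in $1/n$ and the feature-learning limit of Yang & Hu (2021) keep the data set fixed. Hanin & Nica (2020) let the depth grow with the width instead.

When width, dimension and sample size are proportional, Gaussian equivalence describes random features and linearized networks (Pennington & Worah, 2017; Fan & Wang, 2020; Adlam & Pennington, 2020; Hu & Lu, 2023; Schröder et al., 2023). For trained features, exact results concern two-layer networks whose first layer takes one or a few steps before the readout is refitted (Ba et al., 2022; Moniri et al., 2024). Wang et al. (2023) proved that bulk spectra of two-layer networks are unchanged by training with small learning rates.

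Deep networks have been studied in this regime mainly through Bayesian inference (Li & Sompolinsky, 2021; Cui et al., 2023; Camilli et al., 2025). Dynamical mean-field theory treats gradient descent when the width is fixed or is sent to infinity last (Han & Imaizumi, 2025; Montanari & Urbani, 2025). The closest work on dynamics is that of Bordelon & Pehlevan (2025), who derived the proportional limit for deep linear networks by physics methods. To our knowledge, no earlier theorem gives the learning curves of a deep nonlinear network with all layers trained in this limit.

We borrow several ideas. Expanding linear-network dynamics in words of the initial matrices follows Chizat et al. (2024). Lemma 3 rests on the asymptotic independence of weights and activation patterns (Yang, 2020). The conservation and margin argument of Appendix D.1 is modeled on Arora et al. (2019). Trainable noise is a dynamical counterpart of self-induced regularization (Montanari & Zhong, 2022), and it resembles the unconstrained features postulated by Mixon et al. (2022).

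## 3 Finite Width with Many Samples

We consider an MLP with $L\ge1$ hidden layers of width $n$ in NTK parametrization,
$$
z^1=\frac{W^1x}{\sqrt d},\qquad z^{\ell+1}=\frac{W^{\ell+1}\sigma_\ell(z^\ell)}{\sqrt n},\qquad f(x)=\frac{w\cdot\sigma_L(z^L)}{\sqrt n}.
$$
The initial weights are independent centered Gaussians. The entries of $W^\ell$ have variance $C_W>0$, and those of $w$ have variance $C_a\ge0$. All weights are trained by full-batch gradient descent on $\frac12\sum_{\alpha\le P}(f(x_\alpha)-y_\alpha)^2$, with a learning rate $\eta$ independent of $n$. After $t$ steps the network is $f_t$ and its empirical NTK is $\widehat\Theta_t$. We take
$$
n\to\infty,\qquad P/n\to\psi\in(0,\infty),\qquad d/n\to\delta\in(0,\infty).
$$

Let $\langle\cdot\rangle_K$ denote the average over $z\sim N(0,K)$. Starting from $q_0=\Theta^{(1)}=1$, define
$$
K^{(\ell)}=C_Wq_{\ell-1},\quad q_\ell=\langle\sigma_\ell^2\rangle_{K^{(\ell)}},\quad \mu_\ell=\langle\sigma_\ell'\rangle_{K^{(\ell)}},\quad \nu_\ell=\langle\sigma_\ell'^2\rangle_{K^{(\ell)}},
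$$
and $\Theta^{(\ell+1)}=q_\ell+C_W\nu_\ell\Theta^{(\ell)}$. Thus $\Theta^{(\ell)}$ is the diagonal of the frozen NTK in hidden layer $\ell$. The two constants that govern the noise are
$$
v_\ell=q_\ell-\mu_\ell^2K^{(\ell)},\qquad \kappa_\ell=(\nu_\ell-\mu_\ell^2)\,\Theta^{(\ell)}. \tag{1}
$$

**Activations.** Each $\sigma_\ell$ is Lipschitz, nonlinear and centered, meaning $\langle\sigma_\ell\rangle_{K^{(\ell)}}=0$. Its right derivative $\sigma_\ell'$ is Lipschitz between finitely many jumps. It follows that $v_\ell,\kappa_\ell>0$. Examples are tanh and erf, and also GeLU and ReLU with their Gaussian means subtracted. Centering removes an NTK eigenvalue of order $P$.

**Data.** The inputs are independent $N(0,I_d)$ vectors, and the labels are $y=f_*(u_*\cdot x)+\varsigma\epsilon$. Here $f_*$ is odd and Lipschitz, $u_*\sim N(0,I_d/d)$ is shared by all samples, and $\epsilon\sim N(0,1)$ is independent noise. Put
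$$
\mu_*=\langle f_*'\rangle_1,\qquad m_y=\langle f_*^2\rangle_1+\varsigma^2,\qquad s^2=m_y-\mu_*^2 .
$$
The zero predictor has limiting error $m_y$, which we assume positive. The best linear predictor has limiting error $s^2$.

## 4 The Linear Network with Trainable Noise

The equivalent model is defined and evaluated by four rules.

**(i) Initialization.** Draw the following arrays with independent centered Gaussian entries, and set $Y=(H^0)^\top b_*+\xi$.

| Array | $H^0$ | $G^1_0$ | $G^\ell_0$ for $\ell\ge2$ | $U^\ell_0$ | $a_0$ | $b_*$ | $\xi$ |
|---|---|---|---|---|---|---|---|
| Size | $d\times P$ | $n\times d$ | $n\times n$ | $n\times P$ | $n$ | $d$ | $P$ |
| Variance | $1/d$ | $C_W/n$ | $C_W/n$ | $v_\ell/n$ | $C_a/n$ | $\mu_*^2/n$ | $s^2/n$ |

**(ii) Forward and backward pass.** With $H^0_t=H^0$,
$$
H^\ell_t=\mu_\ell G^\ell_tH^{\ell-1}_t+U^\ell_t,\qquad \rho_t=(H^L_t)^\top a_t-Y,
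$$
$$
b^L_t=a_t,\qquad b^{\ell-1}_t=\mu_\ell (G^\ell_t)^\top b^\ell_t .
$$

**(iii) Update.** Take a gradient step on $\frac12|\rho|^2$, with rate $\eta$ for the weights and rate $\eta\kappa_\ell$ for the noise:
$$
\begin{aligned}
a_{t+1}&=a_t-\eta H^L_t\rho_t,\\
G^\ell_{t+1}&=G^\ell_t-\eta\mu_\ell\, b^\ell_t(H^{\ell-1}_t\rho_t)^\top,\\
U^\ell_{t+1}&=U^\ell_t-\eta\kappa_\ell\, b^\ell_t\rho_t^\top .
\end{aligned}\tag{2}
$$

**(iv) Evaluation.** The updates have rank one. Hence every vector above is a finite combination of words in the initial matrices and their transposes, applied to one of the seeds $a_0,b_*,\xi$. The coefficients are polynomials in the inner products of such vectors.

Vectors with different seeds are asymptotically orthogonal. For a common seed of variance $c/n$, the inner product of the words $A$ and $A'$ tends to $c\lim\frac1n\operatorname{tr}A^\top A'$. By Wick's theorem and the genus expansion (Mingo & Speicher, 2017), this trace converges in probability to a sum over non-crossing pairings of each letter with its transpose. A pair contributes $1/\delta$, $C_W$ or $v_\ell$ for $H^0$, $G^\ell_0$ or $U^\ell_0$. An index loop contributes $\delta$, $1$ or $\psi$ for an input, neuron or sample index.

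The limits on the right-hand sides below therefore exist and are explicit polynomials in $\eta$.

**Theorem 1.** *For every depth $L$, every $\eta>0$ and every $t\ge0$, the nonlinear network satisfies, in probability,*
$$
\frac1P\sum_{\alpha\le P}(f_t(x_\alpha)-y_\alpha)^2\ \to\ \mathcal E_t:=\frac1\psi\lim|\rho_t|^2,
$$
$$
\mathbb E_{x,y}(f_t(x)-y)^2\ \to\ \mathcal R_t:=s^2+\lim\Big(\frac{|b^0_t-b_*|^2}{\delta}+\sum_{\ell=1}^Lv_\ell|b^\ell_t|^2\Big), \tag{3}
$$
*and, uniformly in $\alpha$,*
$$
\widehat\Theta_t(x_\alpha,x_\alpha)\ \to\ \vartheta_t:=q_L+\lim\sum_{\ell=1}^L(\mu_\ell^2q_{\ell-1}+\kappa_\ell)|b^\ell_t|^2 .
$$

*Proof.* See Appendices A–C. ∎

The mechanism is as follows. Individual preactivations barely move, so the gates $\sigma'(z)$ stay at their initial values, although the backward signals change by order one. The mean of the gates produces the rank-one update of $G^\ell$ in (2). Their fluctuations produce a second update, which vanishes in operator norm. This second update is nevertheless aligned with the gates of each training sample, and it acts on those samples like the update of $U^\ell$.

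## 5 Applications

### 5.1 NTK Evolution at Order One

Take $L=1$ and $C_a=0$. Then $a_1=\eta H^1_0Y$, and rule (iv) gives
$$
\vartheta_1-\vartheta_0=\eta^2\nu_1\,\psi\left(q_1m_y+C_W\mu_1^2\mu_*^2\,\frac\psi\delta\right).
$$
At any depth, the same computation gives $\vartheta_1-\vartheta_0\ge\eta^2\kappa_Lv_Lm_y\psi$. A correction of order $1/n$ on a fixed data set has become a correction of order $P/n$.

Formula (3) also limits what this evolution can achieve. Since $\mathcal R_t\ge s^2$, the network never beats the best linear predictor, whatever its depth or learning rate.

### 5.2 Training to Convergence

Let $\mathcal E(\tau)=\lim_{\eta\to0}\mathcal E_{\lfloor\tau/\eta\rfloor}$ be the limiting training error under gradient flow. Appendix D.1 shows that this limit exists. Consider the condition
$$
\mathcal E(\tau_0)<m_y\quad\text{for some }\tau_0 . \tag{4}
$$
It is clearly necessary for $\mathcal E(\tau)\to0$. It is also sufficient.

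**Theorem 2.** *For every $\psi$ and $\delta$, condition (4) holds if $C_a$ is zero or sufficiently small. Whenever (4) holds, there is an $\eta_0>0$, independent of $n$, such that the following is true for each $\eta\in(0,\eta_0]$. With probability tending to one, gradient descent on the nonlinear network converges geometrically to a point of zero loss. The test error of this point converges in probability to $\mathcal R_\infty=\lim_{t\to\infty}\mathcal R_t$.*

*Proof.* See Appendix D. ∎

It is essential that the noise is trained. With frozen noise, the outputs of the linear model would stay in a fixed subspace of dimension $d+Ln$. That model could not fit noisy labels when $\psi>\delta+L$, whereas the network does.

### 5.3 Absence of Benign Overfitting

In high dimension, kernel interpolation behaves like linear ridge regression with a fixed penalty (Bartlett et al., 2021). Its error approaches $s^2$ as $P/d$ grows, so fitting the noise is harmless. The finite-width network behaves differently. Write $\mathcal R^{\rm flow}=\lim_{\eta\to0}\mathcal R_\infty$.

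**Theorem 3.** *Fix all parameters except $\psi$, and let $s>0$. Consider values of $\psi$ for which (4) holds, which are all values if $C_a=0$.*

*(a) At every depth, there is a $c>0$ such that $\mathcal R^{\rm flow}\ge s^2+c$ whenever $\psi\ge2\delta+1$.*

*(b) If $L=1$ and $\mu_1\neq0$, then $\mathcal R^{\rm flow}=2s^2+O(\psi^{-1/2})$.*

*Proof.* See Appendix E. ∎

In case (b), the network learns the linear part of the target exactly. It then adds to its test predictions as much variance as it has memorized. This is an exact instance of the tempered overfitting observed by Mallinar et al. (2022), and it agrees with the distributional generalization conjectured by Nakkiran & Bansal (2020).

## 6 Limitations

We assume isotropic Gaussian inputs, centered activations, an odd single-index target and fixed depth. Learning rates that grow with $n$ are not covered. We do not know whether (4) can fail for some $C_a$; Theorem 1 does not need this condition. The exact factor two is proved only for one hidden layer. We report no experiments.

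## A Notation and Estimates at Initialization

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Constants $c,C$ do not depend on $n$. "With high probability" (w.h.p.) means with probability tending to one.

We write $X\lesssim X'$ if, for every $\varepsilon>0$, $|X|\le n^\varepsilon X'$ w.h.p. We call $X$ *negligible* if $X\lesssim n^{-c}$ for some $c>0$. A bound is *uniform* if it holds for the maximum over all sample and neuron indices.

We append $P$ independent held-out samples to the data, and let $\Omega$ be the projection of $\mathbb R^{2P}$ onto the training coordinates. We rescale:
$$
\hat G^\ell=\frac{W^\ell}{\sqrt n},\quad \hat a=\frac w{\sqrt n},\quad \hat h^0_\alpha=\frac{x_\alpha}{\sqrt d},\quad \hat h^\ell_\alpha=\frac{\sigma_\ell(\sqrt n\,\hat G^\ell\hat h^{\ell-1}_\alpha)}{\sqrt n},\quad Y=\frac y{\sqrt n}.
$$
Let $\hat H^\ell$ have columns $\hat h^\ell_\alpha$, and put $\hat\rho=\Omega((\hat H^L)^\top\hat a-Y)$. The gates are $\hat D^\ell_\alpha=\operatorname{diag}\sigma_\ell'(z^\ell_\alpha)$. The backward signals are $\hat g^L_\alpha=\hat D^L_\alpha\hat a$ and $\hat g^\ell_\alpha=\hat D^\ell_\alpha(\hat G^{\ell+1})^\top\hat g^{\ell+1}_\alpha$. Gradient descent becomes
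$$
\hat a_{t+1}=\hat a_t-\eta\hat H^L_t\hat\rho_t,\qquad \hat G^\ell_{t+1}=\hat G^\ell_t-\eta\sum_\alpha\hat\rho_{t\alpha}\,\hat g^\ell_{t\alpha}(\hat h^{\ell-1}_{t\alpha})^\top. \tag{5}
$$
The symbols $G^\ell,H^\ell,h^\ell_\alpha,z^\ell_\alpha,D^\ell_\alpha$, without hat or time index, now denote initial values. If a matrix $V$ has columns $V_\alpha$, then
$$
\Big\|\sum_\alpha p_\alpha u_\alpha V_\alpha^\top\Big\|_F\le|p|\,\max_\alpha|u_\alpha|\,\|V\| . \tag{6}
$$

**Lemma 1.** *Let $\zeta$ be a $\Lambda$-Lipschitz function of a standard Gaussian vector, with $|\mathbb E\zeta|\le\Lambda$. For $p\ge2$, every vector $w$ and every matrix $T$,*
$$
\|w\cdot\zeta\|_{L^p}\le C\sqrt p\,\Lambda|w|,\qquad \|\zeta^\top T\zeta-\mathbb E\zeta^\top T\zeta\|_{L^p}\le Cp\Lambda^2\|T\|_F. \tag{7}
$$
*If the function is odd and $T$ is a vector-valued trilinear map, then*
$$
\mathbb E|T(\zeta,\zeta,\zeta)|^2\le C\Lambda^6\|T\|_F^2+C\Lambda^2\sum_{k=1}^3\|T_k\|_F^2. \tag{8}
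$$
*Here $T_k$ is the linear map obtained by leaving slot $k$ free and taking the expectation in the other two.*

*Proof.* We use the Gaussian inequality $\|\Phi-\mathbb E\Phi\|_{L^p}\le C\sqrt p\,\||\nabla\Phi|\|_{L^p}$ (Pisier, 1986). It gives the first bound in (7). Summing over rows gives $\||T\zeta|\|_{L^p}\le C\sqrt p\,\Lambda\|T\|_F$, and another application gives the second bound.

For a component $\Phi$ of $T(\zeta,\zeta,\zeta)$, oddness gives $\mathbb E\Phi=0$ and $\mathbb E\nabla_\zeta^2\Phi=0$. Three applications of the Poincaré inequality yield $\mathbb E\Phi^2\le\Lambda^2|\mathbb E\nabla_\zeta\Phi|^2+\Lambda^6\|\nabla_\zeta^3\Phi\|_F^2$. Now sum over components. ∎

**Lemma 2.** *Let $e^\ell=(|h^\ell_\alpha|^2-q_\ell)_\alpha$. The following hold w.h.p., uniformly in the samples.*

*(a) $|h^\ell_\alpha\cdot h^\ell_\beta-q_\ell1_{\alpha=\beta}|\lesssim n^{-1/2}$. The failure probability is smaller than any power of $1/n$.*

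*(b) $\|G^\ell\|,\|H^\ell\|,|e^\ell|\le C$.*

*(c) For every $r\in[n^{-1/2},1]$, at most $Cnr$ coordinates of $z^\ell_\alpha$ lie within $r$ of a jump of $\sigma_\ell'$.*

*(d) For such $r$, if $|z-z^\ell_\alpha|\le r\sqrt n$, then $\frac1n|\sigma_\ell'(z)-\sigma_\ell'(z^\ell_\alpha)|^2\le C\sqrt r$.*

*Proof.* The claims for $\ell=0$ and for $\|G^\ell\|$ are standard. We proceed by induction, conditioning on the layers below $\ell$. The rows of $\sqrt nH^\ell$ are then i.i.d.

(a) The inner product is an average of $n$ i.i.d. subexponential variables. By centering and the induction hypothesis, their mean differs from $q_\ell1_{\alpha=\beta}$ by $\lesssim n^{-1/2}$. Apply Bernstein's inequality.

(b) Each row of $\sqrt nH^\ell$ is a $C\|H^{\ell-1}\|$-Lipschitz function of a Gaussian vector, and its mean has norm at most $C|e^{\ell-1}|$. A net argument therefore gives $\|H^\ell\|\le C$. Next, $\mathbb E|e^\ell|^2\le C+C|e^{\ell-1}|^2$. By (6), the gradient of $|e^\ell|$ in $G^\ell$ has norm at most $C\max_\alpha|h^\ell_\alpha|\,\|H^{\ell-1}\|$. The Poincaré inequality gives $\operatorname{Var}|e^\ell|\le C/n$, so $|e^\ell|\le C$ w.h.p.

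(c) The coordinates are conditionally i.i.d. with bounded density. Apply Chernoff's bound at dyadic values of $r$.

(d) At most $nr$ coordinates move by more than $\sqrt r$, and at most $Cn\sqrt r$ lie within $\sqrt r$ of a jump. On all other coordinates, $\sigma_\ell'$ changes by at most $C\sqrt r$. ∎

Let $\mathcal F$ be generated by the inputs and $G^1,\dots,G^L$. Given $\mathcal F$, the vector $\zeta=(\hat a_0,u_*,Y)$ is an odd, $Cn^{-1/2}$-Lipschitz function of a standard Gaussian vector. Put $\Sigma=n\,\mathbb E[\zeta\zeta^\top\mid\mathcal F]$, so that $\|\Sigma\|\le C$.

A *word* is a fixed product of the matrices $G^\ell,H^\ell,\Omega$, the projections onto the three blocks of $\zeta$, and their transposes. A *word vector* is $A\zeta$ for a word $A$. An *admissible vector* is a finite combination of word vectors, with random coefficients that are bounded w.h.p.

## B Averaging over the Gates

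Put $\tilde D^\ell=D^\ell-\mu_\ell I$. A *chain* $N(x)$ is a fixed product of the gates $D^\ell(x),\tilde D^\ell(x)$ and the matrices $G^\ell,(G^\ell)^\top$ with $\ell\ge2$. We write $N_\alpha=N(x_\alpha)$. By (7), admissible vectors $u\in\mathbb R^n$ and $p\in\mathbb R^{2P}$ satisfy
$$
\max_{\alpha,i}|(N_\alpha u)_i|\lesssim n^{-1/2},\qquad \max_\alpha|p_\alpha|\lesssim n^{-1/2}. \tag{9}
$$

For $j\le k$ define the following, with empty products equal to the identity:
$$
J^{kj}=G^kD^{k-1}\cdots G^{j+1}D^j,\qquad \Pi^{kj}=\mu_kG^k\cdots\mu_{j+1}G^{j+1},
$$
$$
M^{kj}=(J^{kj})^\top\tilde D^k,\qquad \gamma_{kj}=(\nu_k-\mu_k^2)\prod_{i=j}^{k-1}C_W\nu_i .
$$
The recursion for $\Theta^{(k)}$ gives
$$
\sum_{j=1}^kq_{j-1}\gamma_{kj}=\kappa_k. \tag{10}
$$
To four types of chain we assign a mean $\bar M$:

| $M$ | $D^\ell J^{\ell j}$ | $M^{kj}$ | $D^\ell J^{\ell j}M^{kj}$ | $(M^{\ell j})^\top M^{kj}$ |
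|---|---|---|---|---|
| $\bar M$ | $\mu_j\Pi^{\ell j}$ | $0$ | $1_{k\le\ell}\,\gamma_{kj}\Pi^{\ell k}$ | $1_{k=\ell}\,\gamma_{kj}I$ |

**Lemma 3.** *Let $M$ be a chain from the table. Let $Q$ be a product of boundedly many chains evaluated at samples other than $\beta$, and let $A$ be a product of words and $\Sigma$. Then $\frac1n\operatorname{tr}AQ(M_\beta-\bar M)$ is uniformly negligible. For word vectors $u,u'$, so are $u'^\top Q(M_\beta-\bar M)u$ and its conditional mean given $\mathcal F$.*

*Proof. Step 1: independent gates.* Suppose first that the gates are $\operatorname{diag}\sigma_\ell'(\sqrt{K^{(\ell)}}\,\chi^\ell)$, where the $\chi^\ell$ are standard Gaussian vectors independent of each other and of $G$. A gate that occurs once averages to $\mu_\ell$, or to $0$ if it is centered. For $S$ independent of $\chi^k$,
$$
\mathbb E_{\chi^k}[D^kS\tilde D^k]=\mathbb E_{\chi^k}[\tilde D^kS\tilde D^k]=(\nu_k-\mu_k^2)\operatorname{diag}S .
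$$
For $S$ independent of $G^k$, (7) gives $(G^kS(G^k)^\top)_{ii}=\frac{C_W}n\operatorname{tr}S+O_{L^p}(\|S\|n^{-1/2})$. By induction on $k$, the diagonal entries of $\mathbb E_\chi J^{kj}(J^{kj})^\top$ equal $\prod_{i=j}^{k-1}C_W\nu_i+O_{L^p}(n^{-1/2})$. In all four cases it follows that
$$
\tfrac1n\mathbb E\|\mathbb E_\chi M-\bar M\|_F^2\le C/n . \tag{11}
$$

*Step 2: the mean over the input.* Let $\phi_\ell$ be a bounded $Cn^{1/4}$-Lipschitz function that equals $\sigma_\ell'$ outside the $n^{-1/4}$-neighborhood of the jumps. Let $M^\phi$ be the chain built from the $\phi_\ell$. By Lemma 2(c), $\frac1n\|M_\beta-M^\phi_\beta\|_F^2$ is uniformly negligible. For independent inputs $x,x'$,
$$
\tfrac1n\mathbb E\|\mathbb E_xM^\phi(x)-\bar M\|_F^2=\tfrac1n\mathbb E\operatorname{tr}(M^\phi(x)-\bar M)(M^\phi(x')-\bar M)^\top. \tag{12}
$$

Let $V_\ell$ be the orthonormal factor in the polar decomposition of the two-column matrix $[h^{\ell-1}(x),h^{\ell-1}(x')]$. With an independent copy $G''$ of $G$, set
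$$
[\chi^\ell,\chi'^\ell]=\sqrt{n/C_W}\,G^\ell V_\ell,\qquad G'^\ell=G^\ell(I-V_\ell V_\ell^\top)+G''^\ell V_\ell V_\ell^\top .
$$
Conditioning layer by layer shows that all the $\chi^\ell,\chi'^\ell,G'^\ell$ are independent. The vectors are standard Gaussian, and $G'$ has the law of $G$.

The difference $G'^\ell-G^\ell$ has rank at most two. Lemma 2(a) gives $|z^\ell(x)-\sqrt{K^{(\ell)}}\chi^\ell|\lesssim1$, and likewise for $x'$. In (12) we may therefore replace $G$ by $G'$, and the gates by those of Step 1, at a cost $O(n^{-c})$. Exceptional events do not contribute, because the gates are bounded and the matrix norms have bounded moments. After this replacement, (12) is the left side of (11). Hence $\frac1n\|\mathbb E_xM^\phi-\bar M\|_F^2$ is negligible.

*Step 3: concentration.* In $A$, set to zero column $\beta$ of every $H^\ell$, as well as the row and column of $\Sigma$ that belong to $Y_\beta$. This changes $A$ by a matrix of bounded rank and norm, so it changes the normalized trace by $O(1/n)$. The resulting matrix $A'$ does not depend on $x_\beta$.

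The map $x\mapsto z^\ell(x)$ is $C$-Lipschitz, so $x\mapsto\frac1n\operatorname{tr}A'QM^\phi(x)$ is $Cn^{-1/4}$-Lipschitz. Gaussian concentration, a union bound over the sample indices and Step 2 prove the first claim. The conditional mean of the bilinear form is a trace of this type, and its fluctuation is $\lesssim n^{-1/2}$ by (7). ∎

Call an $n\times2P$ matrix $E$ *weakly negligible* if $|E^\top u'|$ and $|Ep'|$ are negligible for all admissible $u'$ and $p'$.

**Lemma 4.** *Let $u,p$ be admissible, and let $M$ be a chain from the table.*

*(a) The matrix with columns $p_\alpha(M_\alpha-\bar M)u$ has negligible operator norm.*

*(b) Suppose $\bar M=0$. Let $N$ be any chain, and let $\Gamma$ be one of the matrices $(H^\ell)^\top H^\ell$ with its diagonal removed. Then the matrix $E$ with columns*
$$
E_\alpha=N_\alpha\sum_\beta\Gamma_{\alpha\beta}\,p_\beta M_\beta u
$$
*is weakly negligible. Moreover $E=E'+E''$, where $\|E'\|_F$ is negligible and $\max_{i,\alpha}|E''_{i\alpha}|\lesssim1/n$.*

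*Proof.* By multilinearity we may assume that all vectors are word vectors.

(a) The fourth power of the norm is at most
$$
\sum_{\alpha,\beta}p_\alpha^2p_\beta^2\,\big((M_\alpha-\bar M)u\cdot(M_\beta-\bar M)u\big)^2 .
$$
The terms with $\alpha\ne\beta$ have a negligible sum by Lemma 3. The terms with $\alpha=\beta$ have a negligible sum by (9).

(b) All expectations are conditional on $\mathcal F$. Since $\|\Gamma\|\le C$, we have $\sum_\beta\Gamma_{\alpha\beta}^2\le C$ and $\sum_\beta|\Gamma_{\alpha\beta}|\le C\sqrt n$. The covariance matrix of two word vectors has operator norm at most $C/n$.

Let $E'=\mathbb EE$, and let $V$ have columns $M_\beta\mathbb E[p_\beta u]$. Then $\|E'\|_F\le C\|V\Gamma\|_F\le Cn^{-1/2}$. Each entry of $E$ is a bilinear form in $(p,u)$ whose coefficient matrix has Frobenius norm at most $C$. Thus (7) bounds the entries of $E''=E-E'$.

The vectors $E^\top u'$ and $Ep'$ are trilinear in $(u',p,u)$ and $(p',p,u)$, respectively. Both have a coefficient tensor of squared norm $\sum_{\alpha,\beta}\Gamma_{\alpha\beta}^2\|N_\alpha M_\beta\|_F^2\le Cn^2$. Composing with words changes Frobenius norms by at most a bounded factor. By (8), it remains to show that $\frac1n\|T_k\|_F^2$ is negligible for each of the six contractions.

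- Four contractions pair a sample vector with a neuron vector. Each consists of $2P$ vectors, such as $\sum_\beta\Gamma_{\alpha\beta}N_\alpha M_\beta\mathbb E[p_\beta u]$, of norm at most $C\sqrt n/n$. Hence $\|T_k\|_F^2\le C$.
- Pairing $u'$ with $u$ gives the matrix with entries $\Gamma_{\alpha\beta}\,\mathbb E[u'^\top N_\alpha M_\beta u]$. By Lemma 3, its squared norm is $n$ times a negligible quantity.
- Pairing $p'$ with $p$ gives $R=\sum_{\alpha\ne\beta}w_{\alpha\beta}N_\alpha M_\beta$, where $w_{\alpha\beta}=\Gamma_{\alpha\beta}\mathbb E[p'_\alpha p_\beta]$. By Cauchy–Schwarz, all row and column sums of $|w_{\alpha\beta}|$ are at most $C/n$. Expand
$$
\tfrac1n\|R\|_F^2=\sum w_{\alpha\beta}w_{\alpha'\beta'}\,\tfrac1n\operatorname{tr}M_{\beta'}^\top N_{\alpha'}^\top N_\alpha M_\beta .
$$
The total absolute weight is $O(1)$, and the terms with $\beta\in\{\alpha',\beta'\}$ have weight $O(1/n)$. All other traces are uniformly negligible by Lemma 3. ∎

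## C Proof of Theorem 1

### C.1 Comparison with a Coupled Linear Network

Run rules (ii) and (iii) with the true labels, the residual $\rho_t=\Omega((H_t^L)^\top a_t-Y)$, and the initial values
$$
a_0=\hat a_0,\qquad G^\ell_0=G^\ell,\qquad U^\ell_0=H^\ell-\mu_\ell G^\ell H^{\ell-1}.
$$
Then $H^\ell_0=H^\ell$. By induction, $\rho_t$ and $b^\ell_t$ are admissible. Also $\Delta^\ell_t=G^\ell_t-G^\ell$ and $H^\ell_t-H^\ell$ are finite sums of outer products of admissible vectors. Write $h^\ell_{t\alpha}$ for the columns of $H^\ell_t$.

Define $\tilde g^\ell_{t\alpha}=\sum_{k\ge\ell}M^{k\ell}_\alpha b^k_t$. Let $S^\ell_t$ have columns $\rho_{t\alpha}\tilde g^\ell_{t\alpha}$, and put
$$
B^\ell_t=-\eta\sum_{t'<t}S^\ell_{t'}(H^{\ell-1})^\top .
$$
By Lemma 4(a), $\|S^\ell_t\|$ and $\|B^\ell_t\|$ are negligible.

**Proposition 5.** *For each fixed $t$,*
$$
|\hat a_t-a_t|\quad\text{and}\quad\|\hat G^\ell_t-G^\ell_t-B^\ell_t\|_F\quad\text{are negligible}. \tag{13}
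$$
*Moreover, $\hat H^\ell_t-H^\ell_t$ is weakly negligible, and both $|\hat h^\ell_{t\alpha}-h^\ell_\alpha|$ and $|\hat g^\ell_{t\alpha}-\mu_\ell b^\ell_t-\tilde g^\ell_{t\alpha}|$ are uniformly negligible.*

*Proof.* Statement (13) is trivial at $t=0$. We assume it at time $t$, derive the other statements at time $t$, and then obtain (13) at time $t+1$.

*Forward pass.* Let $Z^\ell$ have columns
$$
Z^\ell_\alpha=\sum_{j\le\ell}J^{\ell j}_\alpha\big(\Delta^j_th^{j-1}_{t\alpha}+B^j_th^{j-1}_\alpha\big).
$$
The matrix $\Delta^j_tH^{j-1}_t$ is a finite sum of outer products of admissible vectors. With $\Gamma$ built from $H^{j-1}$,
$$
B^j_th^{j-1}_\alpha=-\eta\sum_{t'<t}\sum_{k\ge j}\Big(|h^{j-1}_\alpha|^2\rho_{t'\alpha}M^{kj}_\alpha b^k_{t'}+\sum_\beta\Gamma_{\alpha\beta}\rho_{t'\beta}M^{kj}_\beta b^k_{t'}\Big). \tag{14}
$$
By (9) and Lemma 4(b), $Z^\ell=Z'+Z''$, where $\|Z'\|_F$ is negligible and the entries of $Z''$ are uniformly $\lesssim1/n$. In particular $\|Z^\ell\|_F\lesssim1$, and $\max_\alpha|Z^\ell_\alpha|$ is negligible.

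We prove two claims by induction on $\ell$. Both are trivial for $\ell=0$, where $\hat H^0_t=H^0_t=H^0$.

1. Up to a negligible Frobenius error, $\hat H^\ell_t-H^\ell$ has columns $D^\ell_\alpha Z^\ell_\alpha$.
2. The matrix $\hat H^\ell_t-H^\ell_t$ is weakly negligible.

By (13), and up to a negligible Frobenius error, $\hat G^\ell_t\hat H^{\ell-1}_t-G^\ell H^{\ell-1}$ equals
$$
G^\ell(\hat H^{\ell-1}_t-H^{\ell-1})+\Delta^\ell_t\hat H^{\ell-1}_t+B^\ell_tH^{\ell-1}+B^\ell_t(\hat H^{\ell-1}_t-H^{\ell-1}).
$$
The last term is negligible because $\|B^\ell_t\|$ is. In the second term, claim 2 for layer $\ell-1$ lets us replace $\hat H^{\ell-1}_t$ by $H^{\ell-1}_t$. Claim 1 for layer $\ell-1$ then identifies the whole expression with $Z^\ell$, and hence with $Z''$.

Since $\sigma_\ell$ is Lipschitz, it suffices to linearize it along $Z''$. This moves each preactivation by at most $r=n^{-1/2+\varepsilon}$. The linearization error in an entry of $\hat H^\ell_t$ is at most $Cr^2/\sqrt n$ away from the jumps, and at most $Cr/\sqrt n$ near them. By Lemma 2(c), the squared Frobenius error is at most $Cnr^3$, which is negligible. This proves claim 1, and with it the bound on $|\hat h^\ell_{t\alpha}-h^\ell_\alpha|$.

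Now apply Lemma 4 to the columns $D^\ell_\alpha Z^\ell_\alpha$. Part (b) removes the sum over $\beta$ in (14). Lemma 2(a) replaces $|h_\alpha^{j-1}|^2$ by $q_{j-1}$. Part (a) replaces the remaining chains by their means. Up to a weakly negligible matrix, $\hat H^\ell_t-H^\ell$ therefore equals
$$
\sum_{j\le\ell}\mu_j\Pi^{\ell j}\Delta^j_tH^{j-1}_t-\eta\sum_{t'<t}\ \sum_{j\le k\le\ell}q_{j-1}\gamma_{kj}\,\Pi^{\ell k}b^k_{t'}\rho_{t'}^\top .
$$
By (10) and (2), this is
$$
\sum_{j\le\ell}\Pi^{\ell j}\big(\mu_j\Delta^j_tH^{j-1}_t+U^j_t-U^j_0\big)=H^\ell_t-H^\ell,
$$
where the equality follows by unrolling rule (ii). This proves claim 2. As $a_t$ is admissible, $|\hat\rho_t-\rho_t|$ is negligible.

*Backward pass.* Put $c^L_{t\alpha}=a_t$ and $c^\ell_{t\alpha}=b^\ell_t+(G^{\ell+1})^\top\tilde g^{\ell+1}_{t\alpha}$. The definitions give
$$
D^\ell_\alpha c^\ell_{t\alpha}=\mu_\ell b^\ell_t+\tilde g^\ell_{t\alpha}.
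$$
By Lemma 2(d), $\frac1n\|\hat D^\ell_{t\alpha}-D^\ell_\alpha\|_F^2$ is uniformly negligible. By (9), so is $|(\hat D^\ell_{t\alpha}-D^\ell_\alpha)c^\ell_{t\alpha}|$. This gives the claim about $\hat g^L_{t\alpha}$.

Suppose the claim holds in layer $\ell+1$. The norm $\|B^{\ell+1}_t\|$ is negligible, and $|(\Delta^{\ell+1}_t)^\top\tilde g^{\ell+1}_{t\alpha}|$ is uniformly negligible by Lemma 3. Hence $(\hat G^{\ell+1}_t)^\top\hat g^{\ell+1}_{t\alpha}-c^\ell_{t\alpha}$ is uniformly negligible. Multiplying by the gate gives the claim in layer $\ell$.

*Update.* By (6), the sum in (5) equals $(\mu_\ell b^\ell_t\rho_t^\top+S^\ell_t)(\hat H^{\ell-1}_t)^\top$ up to a negligible Frobenius error. In the first term, claim 2 replaces $\hat H^{\ell-1}_t\rho_t$ by $H^{\ell-1}_t\rho_t$. In the second, we may replace $\hat H^{\ell-1}_t$ by $H^{\ell-1}$, because $\|S^\ell_t\|\,\|\hat H^{\ell-1}_t-H^{\ell-1}\|_F$ is negligible. After multiplication by $-\eta$, the two terms are the increments of $G^\ell_t$ and $B^\ell_t$. Claim 2 treats the readout in the same way. This proves (13) at time $t+1$. ∎

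### C.2 Replacing the Noise by Gaussians

**Lemma 6.** *Every inner product of word vectors converges in probability to its limit under the Gaussian initialization (i), taken with $2P$ samples.*

*Proof.* By (7), the inner product equals $\frac1n\operatorname{tr}A\Sigma$ for a word $A$, up to a negligible error. Express every $H^\ell$ as a polynomial in $H^0$ and the matrices $G^k,U^k_0$.

*Covariances.* Condition on the layers below $\ell$, and put $\omega(z)=\sigma_\ell(z)-\mu_\ell z$. The matrix $R=[G^\ell,U^\ell_0]$ has i.i.d. rows $r/\sqrt n$, where
$$
r=\big(w,(\omega(w\cdot h^{\ell-1}_\alpha))_\alpha\big),\qquad w\sim N(0,C_WI).
$$
By Lemma 2, $r$ is $C$-Lipschitz in $w$ and $|\mathbb Er|\le C$.

At variance $K^{(\ell)}$, the Hermite coefficients of $\omega$ of degrees $0$ and $1$ vanish, and $\omega$ has variance $v_\ell$. Write $\omega_\alpha=\omega(w\cdot h^{\ell-1}_\alpha)$. The Hermite expansion and Lemma 2(a) give, uniformly for $\alpha\neq\beta$,
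$$
|\operatorname{Cov}(\omega_\alpha,\omega_\beta)|\lesssim n^{-1},\qquad|\operatorname{Var}\omega_\alpha-v_\ell|\lesssim n^{-1/2},\qquad|\operatorname{Cov}(w,\omega_\alpha)|\lesssim n^{-1/2}.
$$
Hence $\|\operatorname{Cov}r-\operatorname{diag}(C_WI,v_\ell I)\|_F\lesssim1$.

The same computation for $f_*$ shows that $\Sigma$ lies within Frobenius distance $\lesssim1$ of its value for the labels $\mu_*u_*\cdot x+s\epsilon$. These are the labels of rule (i), with $b_*=\mu_*\sqrt{d/n}\,u_*$. We replace $\Sigma$ by this value, whose blocks are polynomials in $H^0$.

*Replacement.* We treat the layers in the order $\ell=L,\dots,1$. When we reach layer $\ell$, the higher layers have already been replaced by independent Gaussian matrices. The trace is then a polynomial in $R$ and $R^\top$ whose other factors are conditionally independent of $R$ and bounded w.h.p. Condition on these factors. Centering the rows changes $R$ by a rank-one matrix of bounded norm, so it changes the normalized trace by $O(1/n)$.

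Replace the centered rows one at a time by Gaussian rows with the same covariance. At step $i$, write $R=R_0+e_ir^\top/\sqrt n$, where $e_i$ is a coordinate vector, and expand the unnormalized trace. Every term containing $r$ is a product of scalars of the forms
$$
e_i^\top Te_i,\qquad r^\top Te_i/\sqrt n,\qquad r^\top Tr/n .
$$
Here each $T$ is independent of $r$, and $\|T\|$ has bounded moments. By (7), the second scalar is $O_{L^p}(n^{-1/2})$, and the third is $\frac1n\operatorname{tr}(T\operatorname{Cov}r)+O_{L^p}(n^{-1/2})$. The same holds for the Gaussian row. Each replacement therefore changes the trace by $O_{L^1}(n^{-1/2})$, and all $n$ replacements change the normalized trace by $O_{L^1}(n^{-1/2})$.

Finally, change the covariance to $\operatorname{diag}(C_WI,v_\ell I)$. This matrix is bounded below, so the two square roots differ by $\lesssim1$ in Frobenius norm. The normalized trace changes by $\lesssim n^{-1/2}$. ∎

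### C.3 Conclusion

By Proposition 5, the training and held-out errors of the network agree with those of the coupled model up to negligible terms. The same proposition and Lemma 3 give, with uniformly negligible errors,
$$
|\hat h^j_{t\alpha}|^2\approx q_j,\qquad|\hat g^j_{t\alpha}|^2\approx\mu_j^2|b^j_t|^2+\sum_{k\ge j}\gamma_{kj}|b^k_t|^2 .
$$
Insert these into
$$
\widehat\Theta_t(x_\alpha,x_\alpha)=|\hat h^L_{t\alpha}|^2+\sum_j|\hat g^j_{t\alpha}|^2|\hat h^{j-1}_{t\alpha}|^2
$$
and use (10) to obtain the expression in $\vartheta_t$. All these quantities are fixed polynomials in inner products of word vectors. By Lemma 6, they have the same limits as in the Gaussian model.

In the Gaussian model, the output vector is $(H^0)^\top b^0_t+\sum_\ell(U^\ell_t)^\top b^\ell_t$. The held-out columns are never updated and are independent of the $b^\ell_t$. Their mean squared error therefore tends to (3).

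It remains to pass from the held-out error of the network to its test error $R$. Condition on the trained weights and on $u_*$. Then $f_t(x)-y$ is a $C$-Lipschitz function of the Gaussian vector $(x,\epsilon)$. The held-out error thus differs from $R$ by $O_{\mathbb P}((1+\sqrt R)n^{-1/2})$, and the two have the same limit. ∎

## D Proof of Theorem 2

### D.1 Convergence of the Linear Network

Consider the Gaussian model in the coordinates $(a,G^\ell,U^\ell/\sqrt{\kappa_\ell})$, with the Frobenius norm. In these coordinates (2) is ordinary gradient descent. W.h.p. all initial operator norms are bounded. On any fixed ball around the initial point, the loss then has first and second derivatives bounded independently of $n$.

Gradient flow moves by at most $C\sqrt\tau$ in time $\tau$, so gradient descent follows it with error $C(\tau)\eta$. Consequently, the observables of the flow converge in probability, and their limits are the limits of the discrete ones as $\eta\to0$.

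If $C_a=0$, then $\mathcal E(0)=m_y$ and
$$
\mathcal E'(0)=-\frac2\psi\lim|H^L_0Y|^2\le-2v_Lm_y<0 .
$$
This gives (4). By Gronwall's inequality, (4) persists for small $C_a$.

Now assume (4), and put $G^{L+1}_\tau=a_\tau^\top$. Along the flow,
$$
\dot G^\ell_\tau(G^\ell_\tau)^\top+\kappa_\ell^{-1}\dot U^\ell_\tau(U^\ell_\tau)^\top=-b^\ell_\tau(H^\ell_\tau\rho_\tau)^\top=(G^{\ell+1}_\tau)^\top\dot G^{\ell+1}_\tau .
$$
Adding the transpose shows that
$$
G^\ell_\tau(G^\ell_\tau)^\top+\kappa_\ell^{-1}U^\ell_\tau(U^\ell_\tau)^\top-(G^{\ell+1}_\tau)^\top G^{\ell+1}_\tau\quad\text{is conserved}. \tag{15}
$$
By downward induction on $\ell$, with $C$ independent of $\psi$,
$$
\|G^\ell_\tau\|^2,\ \ \kappa_\ell^{-1}\|U^\ell_\tau\|^2\ \le\ |a_\tau|^2+C(1+\psi). \tag{16}
$$

For $\tau\ge\tau_0$, condition (4) and (16) give
$$
c\le|Y|-|\rho_\tau|\le|(H^L_\tau)^\top a_\tau|\le C|a_\tau|(1+|a_\tau|)^L .
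$$
Hence $|a_\tau|\ge c_1>0$. The $U^L$ component of the gradient alone has squared norm $\kappa_L|a_\tau|^2|\rho_\tau|^2$. This Polyak–Łojasiewicz inequality implies $|\rho_\tau|\le Ce^{-c\tau}$, and it bounds the path length after time $\tau$ by $C|\rho_\tau|$.

Choose $\tau_1$ large, and then choose $\eta$ small enough that gradient descent follows the flow until time $\tau_1$. In the ball of radius $c_1/2$ around the flow at that time, $|a|\ge c_1/2$, so the same inequality holds. The descent lemma gives geometric convergence with remaining path length $O(|\rho_{\tau_1}|+C(\tau_1)\eta)$. This keeps the iterates in the ball.

Thus $|\rho_t|\le Ce^{-c\eta t}$ and the total path length is bounded, uniformly in $n$ and in $\eta\le\eta_0$. The endpoint tends to that of the flow as $\eta\to0$, uniformly in $n$. In particular, $\mathcal R_\infty$ and $\mathcal R^{\rm flow}$ exist.

### D.2 A Spectral Gap for the Trained NTK

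Let $\theta=(\hat G^1,\dots,\hat G^L,\hat a)$, and let $\mathcal J(\theta)$ be the Jacobian of the training residual $\hat\rho\in\mathbb R^P$.

**Lemma 7.** *There is a $c_0>0$ with the following property. For every fixed $T$ with $\lim|a_T|>0$, w.h.p. $|\mathcal J(\theta_T)^\top p|^2\ge c_0|a_T|^2$ for all unit vectors $p$.*

*Proof.* Write $a=a_T$ and $h_\alpha=h_\alpha^{L-1}$. Keep only the block $\sum_\alpha p_\alpha\hat g^L_{T\alpha}(\hat h^{L-1}_{T\alpha})^\top$ of $\mathcal J^\top p$, and project it on the left onto $a^\perp$. By Proposition 5 and Lemma 3, the projection of $\hat g^L_{T\alpha}$ is $\tilde D^L_\alpha a$ up to a uniformly negligible error. By (6), this error may be dropped.

Fix a small $\varepsilon>0$. Modify $\sigma_L'$ within $n^{-\varepsilon}$ of its jumps and center it, to obtain a bounded $Cn^\varepsilon$-Lipschitz function $\phi$. By Lemma 2(c), (9) and (6), we may replace $\tilde D^L_\alpha$ by $\operatorname{diag}\phi(z^L_\alpha)$.

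Given the lower layers, the vectors $r_i=(\phi(z^L_{i\alpha}))_\alpha$ are i.i.d. and satisfy the hypothesis of (7) with $\Lambda=Cn^\varepsilon$. Hence the matrix $(a_ir_{i\alpha})$ has operator norm $\lesssim n^\varepsilon$. If $\varepsilon$ is small enough, Proposition 5 and the transpose of (6) let us replace $\hat h^{L-1}_{T\alpha}$ by $h_\alpha$. The squared norm that remains is
$$
\sum_ia_i^2\sum_{\alpha,\beta}p_\alpha p_\beta\,r_{i\alpha}r_{i\beta}\;h_\alpha\cdot h_\beta .
$$

We claim that $r_{i\alpha}r_{i\beta}$ may be replaced by its conditional expectation. For $\alpha=\beta$ this follows from Lemma 3. For the other terms, set
$$
Q_i(p,p')=\sum_{\alpha\ne\beta}p_\alpha p'_\beta\,(r_{i\alpha}r_{i\beta}-\mathbb Er_{i\alpha}r_{i\beta})\,h_\alpha\cdot h_\beta .
$$
For unit $p,p'$, these variables are independent, with subexponential norm $\lesssim n^{2\varepsilon-1/2}$ by (7) and Lemma 2(a). The average $\frac1n\sum_i|Q_i|$ is a seminorm in each argument. Chernoff's bound on a pair of $1/4$-nets, containing at most $9^{2P}$ pairs, shows that its supremum is $\lesssim n^{2\varepsilon-1/2}$. Since $\max_ia_i^2\lesssim1/n$, the claim follows.

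It remains to bound the matrix $(\mathbb E[r_{i\alpha}r_{i\beta}]\,h_\alpha\cdot h_\beta)$ from below. The function $\sigma_L'$ is bounded and nonconstant, so it has a nonzero normalized Hermite coefficient $\lambda_k$ of some degree $k\ge2$. Every term in the Hermite expansion of the matrix is positive semidefinite, by Schur's product theorem. The term of degree $k$ has diagonal entries $\lambda_k^2q_{L-1}+o(1)$ and off-diagonal entries $\lesssim n^{-3/2}$. We may therefore take $c_0=\lambda_k^2q_{L-1}/2$. ∎

### D.3 Convergence of the Nonlinear Network

By Lemma 6, the bounds of Appendix D.1 on $|\rho_t|$, $|b^\ell_t|$, $|b^\ell_t-b^\ell_{t'}|$ and $\|\Delta^\ell_t\|_F$ hold w.h.p. for the coupled model at any fixed times. By (6), $\|B^\ell_T\|_F\le C\eta\sum_{t<T}|\rho_t|\le C$. Proposition 5 now gives $\|\theta_T-\theta_0\|_F\le C$, with $C$ independent of $T$ and of $\eta\le\eta_0$.

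On the unit ball around $\theta_T$, the maps $\theta\mapsto\hat H^\ell$ are therefore $C$-Lipschitz in Frobenius norm, and $\|\mathcal J\|\le C$ by (6). Decrease $\eta_0$ so that $\eta_0\|\mathcal J\|^2\le1$ there.

We next need a modulus of continuity for $\mathcal J$ that does not depend on $T$. Given $\varepsilon>0$, choose $T_0$ such that, for each $T\ge T_0$, w.h.p. $|b^k_T-b^k_{T_0}|\le\varepsilon$ for all $k$. The vectors $c^\ell_{t\alpha}$ of Proposition 5 then satisfy $|c^\ell_{T\alpha}-c^\ell_{T_0\alpha}|\le C\varepsilon$.

For a chain $N$ and a word vector $u$, the quantity $n^{1/4}\|N_\alpha u\|_4$ has bounded conditional mean by (7). It is a $Cn^{-1/4}$-Lipschitz function of a Gaussian vector. Hence $\max_\alpha n^{1/4}\|c^\ell_{T_0\alpha}\|_4\le C(T_0)$ w.h.p. For fixed $r$ and $\|\theta-\theta_T\|_F\le r$, Lemma 2(d) and Hölder's inequality give
$$
|(\hat D^\ell_\alpha(\theta)-\hat D^\ell_{T\alpha})c^\ell_{T\alpha}|\le C\varepsilon+C(T_0)r^{1/8}.
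$$
Choose $r$ small in terms of $\varepsilon$ and $T_0$. The backward recursion gives $\max_\alpha|\hat g^\ell_\alpha(\theta)-\hat g^\ell_{T\alpha}|\le C\varepsilon$. By (6), $\|\mathcal J(\theta)-\mathcal J(\theta_T)\|\le C\varepsilon$ throughout the ball of radius $r$.

The chain rule holds almost everywhere on each segment, so
$$
\hat\rho_{t+1}=(I-\eta\bar{\mathcal J}_t\mathcal J(\theta_t)^\top)\hat\rho_t,
$$
where $\bar{\mathcal J}_t$ is the average of $\mathcal J$ over $[\theta_t,\theta_{t+1}]$. For small $\varepsilon$ and large $T$, Lemma 7 gives $|\hat\rho_{t+1}|\le(1-c\eta)|\hat\rho_t|$ as long as the iterates stay in the ball. Their path length after time $T$ is then at most $C|\hat\rho_T|$, which is less than $r$ for large $T$.

The iterates thus converge geometrically to a zero $\theta_\infty$ of the loss, with $\|\theta_\infty-\theta_T\|_F\le Ce^{-c\eta T}$. The held-out error is Lipschitz on the ball. Letting $n\to\infty$ and then $T\to\infty$ shows that its value at $\theta_\infty$ tends to $\mathcal R_\infty$. The last paragraph of Appendix C.3 transfers this to the test error. ∎

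## E Proof of Theorem 3

Let $a,b^\ell,G^\ell_\infty,U^\ell_\infty$ denote the endpoint of the flow in the Gaussian model, and put $e=b^0-b_*$. By Appendix D.1, $\mathcal R^{\rm flow}$ is (3) evaluated at this point. All estimates below hold w.h.p., with constants independent of $\psi$. Interpolation means that
$$
(H^0)^\top e+\sum_{\ell=1}^L(U^\ell_\infty)^\top b^\ell=\xi. \tag{17}
$$

**(a)** The component of $\xi$ orthogonal to the row space of $H^0$ has limiting norm $s\sqrt{\psi-\delta}$. Projecting (17) onto this orthogonal complement and using (16) gives
$$
s\sqrt{\psi-\delta}\le C(|a|+\sqrt\psi)\sum_{\ell=1}^L|b^\ell| .
$$
Since $|a|=|b^L|$ and $\psi\ge2\delta+1$, the sum is bounded below by a positive constant. All $v_\ell$ are positive, so (3) proves the claim.

**(b)** We drop the layer index from $G,U,\mu,v,\kappa$. By (2), the matrix $\mu U_\tau(H^0)^\top-\kappa G_\tau$ is conserved. Multiply (17) by $H^0$, and use this law together with $\mu G_\infty^\top a=e+b_*$. The result is
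$$
\Big(H^0(H^0)^\top+\frac\kappa{\mu^2}\Big)e=H^0\xi-H^0U_0^\top a+\frac\kappa\mu G_0^\top a-\frac\kappa{\mu^2}b_* .
$$
For large $\psi$, standard bounds on Gaussian matrices give
$$
c\psi I\preceq H^0(H^0)^\top\preceq C\psi I,\qquad |H^0\xi|+\|H^0U_0^\top\|\le C\sqrt\psi,\qquad\|U_0U_0^\top-v\psi I\|\le C\sqrt\psi .
$$
Hence $|e|\le C\psi^{-1/2}(1+|a|)$. By (17), $|U_\infty^\top a|=s\sqrt\psi+O(1+|a|)$.

Now evaluate the quadratic form of the conserved matrix (15) at the final vector $a$:
$$
|U_\infty^\top a|^2=|U_0^\top a|^2+\kappa\big(|a|^4-|G_\infty^\top a|^2+|G_0^\top a|^2-(a_0\cdot a)^2\big).
$$
Since $|G_\infty^\top a|\le C(1+|a|)$, this becomes
$$
\big(s\sqrt\psi+O(1+|a|)\big)^2=\big(v\psi+O(\sqrt\psi)\big)|a|^2+\kappa|a|^4+O(1).
$$
It follows first that $|a|\le C$. It then follows that $v|a|^2=s^2+O(\psi^{-1/2})$ and $|e|^2=O(1/\psi)$. Substituting into (3) gives $\mathcal R^{\rm flow}=2s^2+O(\psi^{-1/2})$. ∎
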